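\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\title{On Explaining Decision Trees by Counting and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Izza, Ignatiev and Marques-Silva showed that a path of an irreducible decision tree (DT) can test all $n$ features and yet contain a PI-explanation of constant size. Earlier proofs exhibit a tree, argue that it is irreducible, and trace an instance through it. This paper replaces these three steps by one parity count. The count covers every explanation size and every DT for the function concerned, irreducible or not. The paper also gives short proofs of the accompanying algorithmic results. In particular, sorting the paths makes it possible to extract one PI-explanation in linear time, where the original bound was quadratic.
\end{abstract}

\section{Introduction}\label{sec:intro}

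A prediction of a decision tree (DT) is usually justified by listing the tests on the path that produced it. Izza, Ignatiev and Marques-Silva~\cite{iim20} compared such paths with PI-explanations~\cite{scd18}, i.e.\ minimal sets of literals that force the prediction. Their main theorem~\cite[Proposition~1]{iim20} states that, for suitable functions of $n$ features, an irreducible DT has a path that contains a PI-explanation of constant size $k$ together with $n-k$ further literals. They also gave a linear time test for such redundancy, a quadratic time algorithm for finding one PI-explanation, and a reduction of enumeration to minimal hitting sets.

This paper proves the main theorem without constructing a tree. Over binary features, a path that skips a feature covers an even number of points. So if a function takes the value $1$ an odd number of times, some path predicting $1$ skips no feature. This observation is classical in query complexity~\cite{bel74,rv76}. Applied to a disjunction of short terms, it gives the theorem at once, and for all trees that compute the function. For the algorithmic results, the paper replaces repeated entailment checks by a single sorted scan of the paths. No proof below relies on a cited result.

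Section~\ref{sec:prelim} fixes the definitions and discusses earlier work. Section~\ref{sec:long} proves the main theorem. Sections~\ref{sec:one} and~\ref{sec:all}, which that proof does not use, treat extraction and enumeration. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Classification problems.}
Each feature $i\in\mathcal{F}=\{1,\ldots,n\}$ has a domain $D_i$, and a classifier $\mu$ assigns a class to each point of $\mathbb{F}=D_1\times\cdots\times D_n$. An instance is a pair $(\mathbf{v},\pi)$ with $\mu(\mathbf{v})=\pi$. A literal is a condition $x_i\in S$ with $S\subseteq D_i$.

\paragraph{Decision trees.}
A DT is a rooted tree, with $r$ nodes, whose leaves carry classes. Every other node tests a feature $i$, and its outgoing edges carry literals $x_i\in S$ with $S\subsetneq D_i$. A \emph{path} runs from the root to a leaf, and it \emph{covers} the points that satisfy its literals. As usual, every path covers some point, and every point is covered by exactly one path, whose leaf gives the prediction.

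The literals of a path on the same feature are merged into one, since features are kept or freed as a whole, as in the algorithms of~\cite{iim20}. Thus a path $R$ covers a product $D_1(R)\times\cdots\times D_n(R)$ of nonempty sets, and it has one literal for each feature that it tests.

A DT is \emph{irreducible} if nodes cannot be removed from it without changing the function computed. Every Boolean function has an irreducible DT, e.g.\ one with the fewest nodes.

\paragraph{PI-explanations.}
A set of literals \emph{entails} $\pi$ if $\mu$ equals $\pi$ at every point satisfying them. A \emph{PI-explanation} of $(\mathbf{v},\pi)$ is a set of literals true at $\mathbf{v}$ that entails $\pi$, while none of its proper subsets does. A path is \emph{explanation-redundant} if a proper subset of its literals entails its prediction.

\paragraph{Related work.}
The proof in~\cite{iim20} uses the function $\bigvee_{i}(x_{2i-1}\land x_{2i})$. It inspects a learned tree for $n=4$ and states that the analysis extends to larger $n$. The simplest earlier proof we know of is in the journal version~\cite[Section~4]{iim22}. It uses $x_1\lor\cdots\lor x_n$, a minimum-size tree that tests the features one after another, and the point $(0,\ldots,0,1)$.\footnote{The details of that construction are reported from memory. They are used only for comparison.} Both functions belong to the ``tribes'' family of Ben-Or and Linial~\cite{bl85}, which is the family used below. The parity argument is due to Best, van Emde Boas and Lenstra~\cite{bel74} and to Rivest and Vuillemin~\cite{rv76}, who used it to bound the depth of DTs from below. Only its application to explanation-redundancy is claimed here.

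The description of PI-explanations as hitting sets comes from~\cite{iim20}; see also~\cite{abbklm21}. The extraction algorithms of~\cite{iim20,hiim21} delete features one at a time and search the tree again for each. The edge labels of Section~\ref{sec:one} follow the explanation graphs of~\cite{hiim21}, and grouping sets by their largest element is a standard device in hypergraph dualization~\cite{egm03,bdm23}. We are not aware of an earlier linear bound for extracting a PI-explanation from a DT.

\section{Decision Trees Cannot Avoid Long Paths}\label{sec:long}

This section proves the main theorem. Let $k<n$ be a positive divisor of $n$. Split $n$ binary features into blocks $B_1,\ldots,B_{n/k}$ of size $k$, and define
\begin{equation}\label{eq:f}
f(\mathbf{x})=\bigvee_{j=1}^{n/k}\ \bigwedge_{i\in B_j}x_i .
\end{equation}

\begin{proposition}\label{prop:main}
Every DT for $f$, and so every irreducible one, has a path with $n$ literals that contains a PI-explanation with $k$ literals.
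\end{proposition}

\begin{proof}
Each block has $2^k-1$ assignments that falsify its term, so $f$ equals $1$ at $2^n-(2^k-1)^{n/k}$ points, an odd number. The paths predicting $1$ partition these points, and a path with $d$ literals covers $2^{n-d}$ of them. Hence one of these paths has $d=n$.

The point it covers satisfies a term of $f$, so the path contains the $k$ literals of that term. They entail $1$. No proper subset does, because $f$ is $0$ at every point with fewer than $k$ ones.\qed
\end{proof}

The path has $n-k>0$ more literals than the explanation, so Proposition~1 of~\cite{iim20} follows in full. For $k=2$, the function $f$ is the one used there. For $k=1$, the difference is $n-1$, the largest possible for a nonconstant function.

\begin{example}\label{ex:count}
Let $n=4$ and $k=2$, and write a path as a word with $*$ for each untested feature. In the tree considered in~\cite{iim20}, the paths predicting $1$ are $11{*}{*}$, $0{*}11$ and $1011$. They cover $4+2+1=7$ points. Another tree may split these points differently, but any sum of powers of two that equals $7$ includes a $1$.
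\end{example}

\paragraph{Comparison with earlier proofs.}
The earlier proofs are short, but each has four things to do:
\begin{enumerate}
\item describe, for each $n$, a tree that computes the function;
\item show that this tree is irreducible;
\item choose an instance and determine its path;
\item identify a PI-explanation inside that path.
\end{enumerate}
The proof above keeps the last step and replaces the first three by the count. Irreducibility needs no verification, because the conclusion holds for all trees. The existence statement needs only $k=1$, where the entire argument is as follows.
\begin{quote}
The function $x_1\lor\cdots\lor x_n$ has $2^n-1$ true points, and a path that skips a feature covers an even number of points, so some path predicting $1$ tests all $n$ features. That path contains a literal $x_i=1$, which by itself is a PI-explanation.
\end{quote}

\paragraph{Other values of $n$ and $k$.}
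The proof uses only two facts about $f$: it has an odd number of true points, and it is a disjunction of terms with $k$ positive literals each. Both also hold for $x_1\land\cdots\land x_{k-1}\land(x_k\lor\cdots\lor x_n)$, which has $2^{n-k+1}-1$ true points. Hence the difference $n-k$ can be forced for all $1\le k<n$.

\section{Extracting a PI-Explanation by Sorting}\label{sec:one}

From now on the domains and the number of classes are arbitrary. Fix an instance $(\mathbf{v},\pi)$, let $P$ be the path covering $\mathbf{v}$, and let $\mathcal{Q}$ be the set of paths with a prediction other than $\pi$.

\paragraph{Entailment as hitting.}
Explanations are selected from the literals $x_i\in A_i$, $i\in\mathcal{F}$. Following~\cite{iim20}, there are two choices: $A_i=\{v_i\}$ gives \emph{path-unrestricted} explanations, and $A_i=D_i(P)$ gives \emph{path-restricted} ones. We treat both together, and identify a set $E\subseteq\mathcal{F}$ with its set of literals. For $Q\in\mathcal{Q}$, put
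\[
C(Q)=\{i\in\mathcal{F} : A_i\cap D_i(Q)=\emptyset\}.
\]

\begin{proposition}\label{prop:hit}
A set $E\subseteq\mathcal{F}$ entails $\pi$ iff it meets $C(Q)$ for every $Q\in\mathcal{Q}$.
\end{proposition}

\begin{proof}
$E$ entails $\pi$ iff no $Q\in\mathcal{Q}$ covers a point satisfying $E$. For a given $Q$, these points form a product whose $i$th factor is $A_i\cap D_i(Q)$ if $i\in E$, and the nonempty set $D_i(Q)$ otherwise. This product is empty iff $E$ meets $C(Q)$.\qed
\end{proof}

\paragraph{One scan of the paths.}
The full set $\mathcal{F}$ entails $\pi$, so every $C(Q)$ is nonempty. Let $m(Q)=\max C(Q)$. The algorithm is the following.
\begin{quote}
Start with $E=\emptyset$ and visit the paths $Q\in\mathcal{Q}$ in nondecreasing order of $m(Q)$. Whenever $E$ misses $C(Q)$, add $m(Q)$ to $E$. Return $E$.
\end{quote}

\begin{proposition}\label{prop:scan}
The scan returns a PI-explanation.
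\end{proposition}

\begin{proof}
The final set $E$ meets every $C(Q)$, so it entails $\pi$. Let $i\in E$ be added at the visit of $Q$. The elements added earlier lie outside $C(Q)$, by the rule. Those added later exceed $i=\max C(Q)$. Thus $E\cap C(Q)=\{i\}$, and no subset of $E$ that omits $i$ entails $\pi$.\qed
\end{proof}

Listing the sets $C(Q)$ explicitly already gives a polynomial time algorithm.

\begin{example}
In Example~\ref{ex:count}, take $P=1011$. The paths predicting $0$, in sorted order, are $0{*}0{*}$, $100{*}$, $0{*}10$ and $1010$. Their sets $C(Q)$ are $\{1,3\}$, $\{3\}$, $\{1,4\}$ and $\{4\}$. The scan adds $3$ at the first path and $4$ at the third, and returns $\{(x_3=1),(x_4=1)\}$.
\end{example}

\paragraph{Linear running time.}
The sets $C(Q)$ need not be listed. We count an intersection or emptiness test on subsets of a domain as one step.\footnote{Such a step takes constant time for domains of bounded size and for intervals, and polynomial time for explicitly listed sets.}

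\begin{proposition}\label{prop:time}
The scan can be carried out in $O(n+r)$ steps.
\end{proposition}

\begin{proof}
Give an edge that tests feature $i$ the label $i$ if the values of $x_i$ allowed by the edges from the root down to it, itself included, are disjoint from $A_i$. The allowed values only shrink along a path $Q$, from $D_i$ to $D_i(Q)$, so $C(Q)$ is the set of labels on $Q$.

One depth-first traversal maintains the allowed values of each feature and the largest label above the current node, undoing each update when it backtracks. In $O(n+r)$ steps it finds all the numbers $m(Q)$ and, for each $i$, the list of edges labelled $i$. Bucket sort then orders $\mathcal{Q}$ in $O(n+r)$ steps.

When $i$ enters $E$, mark the subtree below each edge labelled $i$. Stop at nodes that are already marked, since their descendants are marked too. Then $E$ meets $C(Q)$ iff the leaf of $Q$ is marked, which is a constant time test. Over the whole scan, marking examines each edge at most twice: once from its label's list, and once when its upper end is marked. So marking costs $O(r)$ steps in total.\qed
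\end{proof}

Features that the tree never tests can be ignored, so we may assume $n\le r$. One PI-explanation then costs $O(r)$ steps, and one for each path costs $O(r^2)$ in total. The corresponding bounds in~\cite{iim20} are $O(r^2)$ and $O(r^3)$.

\paragraph{Deciding explanation-redundancy.}
No separate algorithm is needed for this problem. Run the scan with $A_i=D_i(P)$. A feature that $P$ does not test has $A_i=D_i$ and lies in no $C(Q)$, so $E$ consists of literals of $P$. If $E$ omits one of them, then $P$ is explanation-redundant. Otherwise the literals of $P$ form a PI-explanation. This recovers the linear time test of~\cite{iim20}.

\section{Enumerating PI-Explanations}\label{sec:all}

By Proposition~\ref{prop:hit}, the subsets of $\mathcal{F}$ that entail $\pi$ are exactly the hitting sets of $\{C(Q):Q\in\mathcal{Q}\}$. Hence the PI-explanations, path-restricted or path-unrestricted according to the choice of the $A_i$, are exactly its minimal hitting sets. The family has at most $r$ members, and they can be read off the edge labels in polynomial time. This is the reduction of~\cite{iim20}.

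\section{Conclusions}\label{sec:conc}

The gap between DT paths and PI-explanations follows from parity. A function with an odd number of true points has, in each of its trees, a path that predicts $1$ and tests every feature, however short its prime implicants are. This proves the main theorem of~\cite{iim20} with no tree to build and no irreducibility to check. The algorithmic results of that paper follow from the hitting set description and one sorted scan, which also reduces the cost of one PI-explanation from quadratic to linear.

\end{document}
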